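# Estimating Neural Representation Alignment from Nearly the Fewest Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered kernel alignment (CKA) is usually estimated from a complete matrix, in which every sampled neuron is measured on every sampled stimulus. We ask which neuron–stimulus pairs should be measured when each pair has unit cost. We assume independently sampled stimuli and neurons, responses bounded by one, and a self-HSIC of at least $1/\gamma$ in each population. For standardized neurons with a fixed response bound, $\gamma$ is proportional to a bound on the participation ratio. Estimating CKA to within $\varepsilon$ then takes, in the worst case, order $\gamma/\varepsilon^4$ measurements from one complete matrix, and order $\gamma/\varepsilon^2$ from independent matrices of a common shape. We show that the optimum over all designs is
$$\gamma/\varepsilon+\sqrt\gamma/\varepsilon^2,$$
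up to a factor $O(\log^4(1/\varepsilon))$. It is attained by a fixed staircase, in which a few neurons see many stimuli and many neurons see a few. The lower bound has no logarithmic loss and covers experiments that choose each measurement after seeing the previous ones.

**Keywords:** CKA; Representation Alignment; Experimental Design; Estimation

## Introduction

Centered kernel alignment is a standard way to compare representations across networks, brain regions and animals (Cortes et al., 2012; Kornblith et al., 2019). In neuroscience it has to be inferred from a sample of stimuli and a sample of neurons. Song et al. (2012) removed the bias that stimulus sampling causes in the underlying Hilbert–Schmidt independence criterion (HSIC). Chun et al. (2025) removed the bias from neuron sampling as well, and related its size to the dimensionality of the representation. Kang et al. (2025) studied neuron sampling spectrally, and Xiong et al. (2026) gave finite-sample variance bounds for an unnormalized counterpart of CKA.

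These analyses take the sample to be a rectangle. A rectangle is costly, because halving the error requires four times as many stimuli and four times as many neurons, and hence sixteen times as many responses.

In this work we treat the shape of the sample as the variable. We show that rare stimuli and rare neurons call for a sample with long sides, whereas weak and widely distributed structure calls for a large area. A staircase meets both demands at nearly the lowest possible cost.

## Problem Statement

Picture an infinite response matrix whose rows are random stimuli and whose columns are random neurons. An experimenter may read $B$ of its entries. Three ways to spend this budget are drawn below.

```
single matrix     independent trials     staircase
# # # #           # #                    # # # # # # # #
# # # #           # #                    # # # #
# # # #               # #                # #
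# # # #               # #                # #
                          # #            #
                          # #            #
                              # #        #
                              # #        #
```

The first is the main setting of Chun et al. (2025). The second is their proposal to average HSIC estimates over experiments with fresh stimuli and neurons. In the third, all neurons receive the stimuli in the same order but are recorded for different lengths of time. We seek the smallest budget that determines CKA to a given accuracy, over all patterns and all estimators.

## Our Contribution

For the bounded populations defined in the next section, we obtain three results.

- We determine the cost of the two existing designs up to constants (Theorem 1).
- We give unbiased HSIC estimators on a staircase. Relative to independent trials, they reduce the cost of estimating CKA by a factor $\min(1/\varepsilon,\sqrt\gamma)$, up to logarithms (Theorem 3).
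- We prove that no design, adaptive or not, improves on this by more than a power of $\log(1/\varepsilon)$ (Theorem 4).

## Definitions

### Centered Kernel Alignment

Stimuli $x_1,x_2,\dots$ are i.i.d., and neuron variables $w_1,w_2,\dots$ are i.i.d. and independent of the stimuli. Populations $a$ and $b$ respond with $\phi_a(x_i,w_\alpha)$ and $\phi_b(x_i,w_\alpha)$. The variable $w$ may describe one neuron in two conditions, or a pair of independent neurons, one from each population. With $w,w'$ independent, put
$$c_{ab}(w,w')=\operatorname{Cov}_x\big(\phi_a(x,w),\phi_b(x,w')\big),\qquad \mathcal H_{ab}=\mathbb E\,c_{ab}(w,w')^2 .$$
This is the HSIC of the two linear kernels, and
$$\mathrm{CKA}=\mathcal H_{ab}\big/\sqrt{\mathcal H_{aa}\mathcal H_{bb}}.$$

Let $\mathcal F(\gamma)$ be the class of all pairs of populations with
$$|\phi_a|,|\phi_b|\le1,\qquad \mathcal H_{aa},\mathcal H_{bb}\ge1/\gamma .$$
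For unit-variance neurons, $1/\mathcal H_{aa}$ is the participation ratio. Unit-variance populations with responses bounded by $b_0$ and participation ratios at most $\gamma_0$ therefore lie in $\mathcal F(b_0^4\gamma_0)$ after rescaling.

### Measurement design

Measuring entry $(i,\alpha)$ reveals $\phi_a(x_i,w_\alpha)$ and $\phi_b(x_i,w_\alpha)$. The variables $x_i,w_\alpha$ themselves are not observed. A *procedure with budget $B$* measures at most $B$ entries and returns a number. It may be randomized. It is *adaptive* if its choice of entries can depend on earlier responses. It is *$\varepsilon$-accurate* if, for every pair in $\mathcal F(\gamma)$, its output is within $\varepsilon$ of CKA with probability at least $2/3$.

Throughout, $\gamma\ge16$ and $0<\varepsilon\le1/20$ are known to the procedure, and $\ell=\log(1/\varepsilon)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

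## Existing Designs

### Single Matrix

In our upper bounds we center by taking stimuli in consecutive pairs and replacing the responses by $(\phi(x,w)-\phi(x',w))/2$. These are bounded by one and have mean zero. The replacement divides each $\mathcal H$ by four, preserves CKA, and doubles the cost. Thus, after replacing $\gamma$ by $4\gamma$, we may assume that every neuron has mean zero.

Define the kernel
$$h(x,y;w,w')=\tfrac12\,\phi_a(x,w)\phi_a(y,w)\phi_b(x,w')\phi_b(y,w')+\tfrac12\,(a\leftrightarrow b).$$
Its mean is $\mathcal H_{ab}$. Let $U(P,Q)$ be its average over all $2\times2$ submatrices of the first $P$ rows and $Q$ columns. Averaging $4U$ over the orderings of the original stimuli gives the stimulus-neuron-corrected estimator of Chun et al. (2025), in its form for shared neurons. The same definitions apply to the pairs $(a,a)$ and $(b,b)$.

### Independent Trials

An independent-trials design consists of $N$ complete $P\times Q$ matrices with disjoint rows and disjoint columns. Its budget is $NPQ$.

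### Cost of the Existing Designs

**Theorem 1.** *The smallest budget of an $\varepsilon$-accurate procedure is $\asymp\gamma/\varepsilon^4$ among single matrices. It is $\asymp\gamma/\varepsilon^2$ among independent-trials designs, with $N,P,Q$ chosen optimally.*

The lower bounds hold for every estimator, so any further saving in order must come from the design. The proof is in Sections A.3 and C.2.

## Staircase Estimator

Take $P_1>\dots>P_L\ge2$ and $2\le Q_1<\dots<Q_L$, and measure the union of the rectangles $[P_k]\times[Q_k]$. Add the estimates from these rectangles and subtract those from consecutive overlaps:
$$\widehat{\mathcal H}=\sum_{k=1}^{L}U(P_k,Q_k)-\sum_{k=1}^{L-1}U(P_{k+1},Q_k).\tag{1}$$

Let $h_{rs}$ be the component of the Hoeffding (1948) decomposition of $h$ that involves $r$ stimuli and $s$ neurons. Put $\sigma_{rs}^2=\binom2r^2\binom2s^2\,\mathbb E h_{rs}^2$.

**Proposition 2.** *The estimator (1) is unbiased for $\mathcal H_{ab}$. With $p_{k,r}=\binom{P_k}{r}^{-1}$ and $q_{k,s}=\binom{Q_k}{s}^{-1}$,*
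$$\operatorname{Var}\widehat{\mathcal H}=\sum_{\substack{0\le r,s\le2\\ r+s>0}}\sigma_{rs}^2\Big[p_{1,r}\,q_{L,s}+\sum_{k<L}(p_{k+1,r}-p_{k,r})(q_{k,s}-q_{L,s})\Big].\tag{2}$$

The first term in the bracket gives the variance that one would obtain from the whole $P_1\times Q_L$ bounding rectangle. The second vanishes if $r=0$ or $s=0$. Errors due to stimuli alone, or to neurons alone, are therefore exactly as small as if the whole bounding rectangle had been recorded.

We use the *dyadic staircase* with area $A$ and shortest side $D$, where $A$ and $D$ are powers of two with $4\le D^2\le A$:
$$Q_k=2^{k-1}D,\qquad P_k=A/Q_k,\qquad L=1+\log_2(A/D^2).$$
It has $(L+1)A/2$ entries.

**Theorem 3.** *There is a nonadaptive $\varepsilon$-accurate procedure with budget*
$$B\lesssim\Big(\frac\gamma\varepsilon+\frac{\sqrt\gamma}{\varepsilon^2}\Big)\ell^4 .$$
*If $\varepsilon\ge\gamma^{-1/4}$, it suffices to insert the three estimates (1), on a dyadic staircase, into the definition of CKA. The budget is then $B\lesssim(\gamma/\varepsilon)\,\ell^{3/2}$.*

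The proof is in Sections A and B. When $\varepsilon<\gamma^{-1/4}$, the two arms of the staircase become so thin that each row or column in them is very noisy. There we estimate the contribution of each row or column separately and discard the small estimates. This refinement remains exactly unbiased for $\mathcal H_{ab}$.

## Limits of Adaptive Designs

An experimenter might hope to do better by screening neurons briefly and then concentrating on the promising ones. In the worst case over $\mathcal F(\gamma)$, this saves at most the logarithms in Theorem 3.

**Theorem 4.** *Every $\varepsilon$-accurate procedure, adaptive or not, has budget*
$$B\gtrsim\frac\gamma\varepsilon+\frac{\sqrt\gamma}{\varepsilon^2}.$$
*This holds even if accuracy is required only for independently sampled populations with mean-zero $\pm1$ responses and participation ratios at most $\gamma$.*

The second term is the cost of counting rare stimuli or neurons. The first comes from the following statement. Let $M(x,u)\in[-1,1]$ satisfy $\mathbb E_xM(x,u)=0$ for every $u$, and write $\mathcal H(M)$ for its self-HSIC. A *sign matrix with mean $M$* has i.i.d. row variables $x_i$, i.i.d. column variables $u_\alpha$, and conditionally independent $\pm1$ entries with means $M(x_i,u_\alpha)$.

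**Proposition 5.** *For every sufficiently large $B$ there is such an $M$, with $\mathcal H(M)\gtrsim1/B$, that has the following property. For every adaptive procedure with budget $B$, the laws of its observations under mean $M$ and under mean $0$ are within $1/4$ in total variation.*

The key step concerns $2\times2$ submatrices. If $B$ entries of a matrix of fair signs are read adaptively, the sum of the products over all fully observed $2\times2$ submatrices has second moment at most $200B^2$. A fixed square already attains this order. The proofs are in Section C.

Theorems 1, 3 and 4 also hold for estimating $\mathcal H_{aa}$ to relative error $\varepsilon$. The upper bounds are proved in that form, and in each lower-bound example $\mathcal H_{aa}$ changes by a factor of at least $1+9\varepsilon$.

## Discussion

Xiong et al. (2026) prove a dimension-free variance bound of order $1/P+1/Q$ for their estimator of the squared centered kernel distance on a complete matrix. At a fixed budget this gives a mean squared error of order $B^{-1/2}$. Theorem 1 shows that the same dependence on $B$ is unavoidable for CKA on a complete matrix. Dimension enters here because CKA divides by quantities as small as $1/\gamma$.

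Chun et al. (2026) note that their estimators of the numerator and denominator of the participation ratio stay unbiased with missing entries, if one averages over fully observed summands. Such averages are incomplete U-statistics (Blom, 1976). Estimator (1) differs in giving the overlaps negative weight, which cancels the excess influence of the most heavily measured rows and columns.

The signed sum itself is the combination technique of sparse grids (Smolyak, 1963; Griebel et al., 1992), and a related idea underlies multi-index Monte Carlo (Haji-Ali et al., 2016). Our refinement combines the standard median-of-means device with thresholding in the style of Donoho and Johnstone (1994). What we add is the analysis of these tools for sampled stimuli and neurons, and the proof that the resulting cost is nearly optimal.

Entry queries to bounded matrices have been studied for testing rank and related spectral properties (Balcan et al., 2019) and for additive eigenvalue approximation (Swartworth & Woodruff, 2025). Brennan et al. (2021) study when a Wishart matrix seen through a fixed mask is indistinguishable from noise, with conditions in terms of subgraph counts. Proposition 5 lets the mask depend on the data. Its proof uses the polarizing walk and hybrid argument of Chattopadhyay et al. (2019). We are not aware of earlier work that determines the joint dependence on $\gamma$ and $\varepsilon$.

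The results have limits. They are worst-case statements with unoptimized constants, and we have not tested the design on recordings. They do not model trial noise shared across neurons. Charging per entry is appropriate when recording time or bandwidth can be divided among neurons, and less so when additional simultaneous neurons are free. We do not know whether some power of $\ell$ is necessary.

## Conclusion

For bounded populations with self-HSIC at least $1/\gamma$, the number of measurements needed to estimate CKA is $\gamma/\varepsilon+\sqrt\gamma/\varepsilon^2$, up to a power of $\log(1/\varepsilon)$. Complete matrices and independent trials can be polynomially more expensive. A schedule fixed before the experiment comes within that logarithmic factor of every adaptive strategy.

# Supplementary Information

## A. Variance analysis

In Sections A and B the neurons have mean zero. Write
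$$\kappa_a=\sqrt{\mathcal H_{aa}}\ge\gamma^{-1/2},\qquad S=\kappa_a\kappa_b,\qquad \mathcal H=\mathcal H_{ab}.$$
The arguments include the case $a=b$.

It suffices to estimate each of the three HSIC values with mean squared error at most $c\,\varepsilon^2S^2$, for a small absolute $c$ and the corresponding $S$. By Chebyshev's inequality, all three errors are then at most $\varepsilon S/4$ with probability at least $0.9$. On that event the error in CKA is at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. If an estimated self-HSIC is not positive, we return $0$.

### A.1 Conditional moments

Let $z$ be one of the four arguments of $h$. Let $z'$ be the other argument of the same kind (stimulus or neuron), and let $t,t'$ be the remaining two.

**Lemma S1.** *For each kind of $z$ there is a function $e$, with $0\le e\le2\sqrt\gamma$ and $\mathbb Ee\le2$, such that $\bar h=h/S$ satisfies $|\bar h|\le\gamma$ and*
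$$\begin{aligned}
\big|\mathbb E[\bar h\mid z]\big|&\le e(z),&
\mathbb E\big[\mathbb E[\bar h\mid z,t]^2\,\big|\,z\big]&\le\sqrt\gamma\,e(z),\\
\mathbb E\big[\mathbb E[\bar h\mid z,z',t]^2\,\big|\,z\big]&\le\gamma\, e(z),&
\mathbb E\big[\mathbb E[\bar h\mid z,t,t']^2\,\big|\,z\big]&\le\gamma .
\end{aligned}$$

*Proof.* The bound on $\bar h$ follows from $S\ge1/\gamma$. Let $T_a$ be the positive operator with kernel $k_a(x,y)=\mathbb E_w\phi_a(x,w)\phi_a(y,w)$. Then
$$\|T_a\|_{\rm op}\le\|T_a\|_{\rm HS}=\kappa_a,\qquad \mathcal H=\operatorname{tr}(T_aT_b)\le S.$$

By the symmetry of $h$, take $\{z,t\}=\{x,w\}$. Our $e$ will be symmetric in $a,b$, so by convexity it is enough to treat
$$h_0=\phi_a(x,w)\phi_a(y,w)\phi_b(x,w')\phi_b(y,w').$$
With $f=\phi_a(\cdot,w)$, boundedness gives
$$|\mathbb E[h_0|x,w]|\le|T_bf(x)|,\quad |\mathbb E[h_0|x,y,w]|\le|k_b(x,y)|,\quad |\mathbb E[h_0|x,w,w']|\le|c_{ab}(w,w')|.$$

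*Case $z=x$.* Put $m_a(x)=\mathbb E_yk_a(x,y)^2$, whose mean is $\kappa_a^2$. The function $k_a(x,\cdot)$ is the image of $\phi_a(x,\cdot)$ under the operator with kernel $\phi_a$. That operator has squared norm $\|T_a\|_{\rm op}$, so $m_a\le\kappa_a$. Take $e=m_a/\kappa_a^2+m_b/\kappa_b^2$. Before normalization, the four quantities in the lemma are at most, respectively,
$$\sqrt{m_am_b},\qquad \langle k_b(x,\cdot),T_ak_b(x,\cdot)\rangle\le\kappa_am_b,\qquad m_b,\qquad \mathcal H .$$

*Case $z=w$.* Put $m_{ab}(w)=\langle f,T_bf\rangle=\mathbb E_{w'}c_{ab}(w,w')^2$. It lies in $[0,\kappa_b]$ and has mean $\mathcal H$. Take $e=(m_{ab}+m_{ba})/S$. The four quantities are at most
$$m_{ab},\qquad \|T_bf\|^2\le\kappa_bm_{ab},\qquad m_{ab},\qquad \kappa_b^2 .$$

In both cases, divide the first quantity by $S$ and the others by $S^2$. ∎

A Hoeffding component is an orthogonal projection of any conditional expectation that retains its arguments. Hence
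$$\sigma_{10}^2,\sigma_{01}^2,\sigma_{11}^2\lesssim\sqrt\gamma\,S^2,\qquad
\sigma_{20}^2,\sigma_{02}^2,\sigma_{21}^2,\sigma_{12}^2\lesssim\gamma S^2,\qquad
\sigma_{22}^2\lesssim\gamma^2S^2.\tag{S1}$$

### A.2 Proof of Proposition 2

Each $U$ is unbiased and the coefficients in (1) sum to one, so (1) is unbiased.

Hoeffding components evaluated on different sets of rows and columns are orthogonal. Fix $(r,s)$. Let $\mathbf a_k$ be the uniform probability vector on the $r$-subsets of $[P_k]$, and $\mathbf b_k$ that on the $s$-subsets of $[Q_k]$, both extended by zero. The weights that (1) places on the terms $\binom2r\binom2sh_{rs}$ form the vector
$$\sum_{k\le L}\mathbf a_k\otimes\mathbf b_k-\sum_{k<L}\mathbf a_{k+1}\otimes\mathbf b_k
=\mathbf a_1\otimes\mathbf b_L-\sum_{k<L}(\mathbf a_{k+1}-\mathbf a_k)\otimes(\mathbf b_k-\mathbf b_L).$$
Nesting gives $\langle\mathbf a_k,\mathbf a_l\rangle=p_{\min(k,l),r}$ and $\langle\mathbf b_k,\mathbf b_l\rangle=q_{\max(k,l),s}$. Thus $\mathbf a_1$ and the differences $\mathbf a_{k+1}-\mathbf a_k$ are mutually orthogonal, and the squared norm of the right side is the bracket in (2). ∎

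### A.3 Upper bounds for the linear estimators

For a square of side $n\ge\sqrt\gamma$, equations (2) and (S1) give
$$\operatorname{Var}U(n,n)\lesssim S^2\sqrt\gamma/n.\tag{S2}$$
One square of side $\asymp\sqrt\gamma/\varepsilon^2$ therefore suffices. So does the average over $\asymp\varepsilon^{-2}$ independent squares of side $\lceil\sqrt\gamma\rceil$. These are the upper bounds of Theorem 1.

Define the *score* of a stimulus or neuron $z$ by $g(z)=\mathbb E[h\mid z]$. Let $\bar g^{\rm row}_n$ and $\bar g^{\rm col}_n$ be its averages over the first $n$ rows and the first $n$ columns. On the dyadic staircase, the weights in Section A.2 give
$$\widehat{\mathcal H}-\mathcal H=2(\bar g^{\rm row}_{A/D}-\mathcal H)+2(\bar g^{\rm col}_{A/D}-\mathcal H)+\mathcal R,\tag{S3}$$
where $\mathcal R$ collects the components with $r+s\ge2$. For $r,s\ge1$, the bracket in (2) is $\lesssim\sum_kP_k^{-r}Q_k^{-s}$. This sum is $L/A$ for $(1,1)$, at most $2/(AD)$ for $(2,1)$ and $(1,2)$, and $L/A^2$ for $(2,2)$. Consequently
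$$\frac{\operatorname{Var}\bar g_n}{S^2}\lesssim\frac{\sqrt\gamma}{n},\qquad
\frac{\mathbb E\mathcal R^2}{S^2}\lesssim\frac{\gamma D^2}{A^2}+\frac{L\sqrt\gamma}{A}+\frac{\gamma}{AD}+\frac{L\gamma^2}{A^2}.\tag{S4}$$

Suppose $\varepsilon\ge\gamma^{-1/4}$. Round $\varepsilon\sqrt\gamma$ and $C_0\gamma\sqrt\ell/\varepsilon$ up to powers of two to obtain $D$ and $A$, where $C_0$ is a large constant. Then
$$D\ge1/\varepsilon,\qquad \gamma^{-1/2}\le\varepsilon^2,\qquad L\lesssim\ell+\log C_0.$$
With $n=A/D$, every term in (S4) is $\lesssim\varepsilon^2(\log C_0)/C_0$. A sufficiently large $C_0$ gives the required accuracy, at cost at most $LA\lesssim\gamma\ell^{3/2}/\varepsilon$. This proves Theorem 3 in this range.

## B. Refinement for high accuracy

Let $K=\lceil16\ln\gamma\rceil$. Suppose for now that we have a number $\widehat S\in[S/2,2S]$, independent of the data used below.

### B.1 Estimating one score

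**Lemma S2.** *Let $2K\le D\le\sqrt\gamma$ and $n\ge K$. Suppose a row $z$ and $n$ independent helper rows are measured on the same $D$ columns. There is an estimate $\hat g(z)$ with*
$$\frac{\mathbb E(\hat g(z)-g(z))^2}{S^2}\lesssim K^{3/2}\Big(\frac{\sqrt\gamma}{D}+\frac\gamma n+\frac{\gamma}{D\sqrt n}\Big).$$
*The same holds with rows and columns exchanged.*

*Proof.* Form $K$ disjoint groups, each with $n'=\lfloor n/K\rfloor$ helpers and $D'=\lfloor D/K\rfloor\ge2$ columns. In each group, average $h$ over the $2\times2$ submatrices made of $z$, one helper and two columns. Given $z$, the $K$ averages are independent and have mean $g(z)$. Put
$$\tau=\frac{\sqrt\gamma}{D'}+\frac\gamma{n'}+\frac{\gamma}{D'\sqrt{n'}}\ \ge1 .$$
Apply the Hoeffding decomposition conditionally on $z$. By Lemma S1, each average has conditional variance at most a constant times
$$S^2\Big(\frac{\sqrt\gamma\,e(z)}{D'}+\frac{\gamma e(z)}{n'}+\frac{\gamma}{D'^2}+\frac{\gamma^2}{n'D'^2}\Big)\le S^2\big(\tau e(z)+\tau^2\big).$$

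Let $G$ be a median of the averages. By the inequalities of Chebyshev and Hoeffding, there is an absolute $C_1$ such that
$$|G-g(z)|\le C_1S\sqrt{\tau e(z)+\tau^2},\tag{S5}$$
except with conditional probability at most $\exp(-K/8)\le\gamma^{-2}$. Put $C_2=1+2C_1$ and
$$\hat g(z)=G\,\mathbf 1\{|G|>2C_2\tau\widehat S\}.$$

Suppose (S5) holds.

- If $e(z)\le\tau$, then $|G|\le C_2\tau S$, so $\hat g(z)=0$. The squared error is at most $S^2e(z)^2\le S^2\tau e(z)$.
- If $e(z)>\tau$, thresholding changes $G$ by at most $4C_2\tau S$. The squared error is again $\lesssim S^2\tau e(z)$.

If (S5) fails, the squared error is at most $4\gamma^2S^2$. Since $\mathbb Ee\le2$ and $\tau\ge1$, the mean squared error is $\lesssim S^2\tau$. Finally, $D'\ge D/(2K)$ and $n'\ge n/(2K)$. ∎

### B.2 Completing the proof of Theorem 3

Let $D_0$ be the power of two in $(\sqrt\gamma/2,\sqrt\gamma]$, and let $A\ge\gamma$ be a power of two. Compute $\widehat{\mathcal H}$ on the dyadic staircase with these parameters. With
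$$\eta=\frac{\sqrt\gamma}{A}+\frac{\gamma^2}{A^2},$$
equation (S4) gives $\mathbb E\mathcal R^2\lesssim L\eta S^2$. It remains to improve the two score averages in (S3).

Put $D_j=2^{-j}D_0$ and $n_j=A/D_j$. Let $J$ be the largest $j\ge0$ with $D_j\ge2K$, or $0$ if there is none. In either case $D_J<4K$.

For $1\le j\le J$, estimate the score of each of the first $n_j$ rows by Lemma S2. Use the first $D_j$ columns, the helper rows $n_j+1,\dots,2n_j$, and the same groups for every scored row. Call the resulting function $\hat g_j$. For a function $F$ of a row, define
$$\Delta_jF=\frac1{n_j}\sum_{i\le n_j}F(x_i)-\frac1{n_{j-1}}\sum_{i\le n_{j-1}}F(x_i).$$
Make the transposed definitions for columns, and set
$$\widehat{\mathcal H}^*=\widehat{\mathcal H}+2\sum_{j=1}^J\big(\Delta_j^{\rm row}\hat g_j+\Delta_j^{\rm col}\hat g_j\big).$$
Given the helper rows and the columns, the scored rows are i.i.d. Thus each row correction has mean zero, as does each column correction, and $\widehat{\mathcal H}^*$ is unbiased.

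The contrasts of the true scores telescope: $\bar g_{n_0}+\sum_j\Delta_jg=\bar g_{n_J}$. Therefore
$$\widehat{\mathcal H}^*-\mathcal H=\mathcal R+2\sum_{\rm row,\,col}\Big[\bar g_{n_J}-\mathcal H+\sum_{j=1}^J\Delta_j(\hat g_j-g)\Big].\tag{S6}$$
Here $\operatorname{Var}\bar g_{n_J}\lesssim K\eta S^2$. Conditional independence of the scored rows and Lemma S2 give
$$\mathbb E\big(\Delta_j(\hat g_j-g)\big)^2\le\frac{\mathbb E(\hat g_j-g)^2}{n_j}
\lesssim K^{3/2}S^2\Big(\frac{\sqrt\gamma}{A}+\frac{\gamma^2}{A^2}+\frac{\gamma^{5/4}}{A^{3/2}}\Big)\lesssim K^{3/2}\eta S^2 .$$
We used $n_j\ge A/\sqrt\gamma$, and the fact that the third term is the geometric mean of the first two.

The row contrasts at different levels are orthogonal. Indeed, exchanging the two halves of the first $n_j$ rows reverses the sign of the level-$j$ contrast and fixes every later one. The same holds for columns. By (S6),
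$$\mathbb E(\widehat{\mathcal H}^*-\mathcal H)^2\lesssim\big(L+K+JK^{3/2}\big)\,\eta\,S^2 .$$

In the remaining range $\varepsilon<\gamma^{-1/4}$ we have $J,K\lesssim\ell$. Take
$$A\asymp C_0\,\ell^3\big(\gamma/\varepsilon+\sqrt\gamma/\varepsilon^2\big).$$
Then $L\lesssim\ell+\log C_0$, and a sufficiently large $C_0$ gives the required mean squared error. All entries used satisfy $i\alpha\le2A$, so there are $O(A\log A)=O(A\ell)$ of them.

To obtain $\widehat S$, measure one independent square of side $O(\sqrt\gamma)$. By (S2), it gives both self-HSIC values within a factor of two with probability at least $0.99$. It costs $O(\gamma)$ entries and affects only the thresholds, so the design is nonadaptive. The overall success probability exceeds $2/3$. ∎

## C. Lower bounds

Rows and columns are i.i.d., so we may number them in order of first use. A procedure with budget $B$ then stays inside $[B]\times[B]$.

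### C.1 Reduction to sign matrices

Consider a pair of mean-zero functions $\mu_a(x,u),\mu_b(x,v)$ in $\mathcal F(\gamma)$, with $u,v$ independent. In its *noisy version*, each response is replaced by an independent sign with that mean.

The noisy version is a limit of populations of the kind in Theorem 4. Give each neuron an independent uniform label $j\in[n]$. Give each stimulus independent variables $\zeta_{a,j},\zeta_{b,j}$, uniform on $[-1,1]$. Let
$$\phi_a=\operatorname{sign}(\mu_a-\zeta_{a,j}),\qquad \phi_b=\operatorname{sign}(\mu_b-\zeta_{b,j}).$$
These responses have mean zero, and $\mathcal H_{ab}$ is unchanged. The kernels $c_{aa}$ and $c_{bb}$ each gain a bounded positive semidefinite term supported on equal labels. So the self-HSIC values do not decrease, and they converge to their original values as $n\to\infty$. When the sampled labels are distinct, which has probability tending to one, the observations follow the noisy version exactly.

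It follows that if two such pairs have CKA values more than $2\varepsilon$ apart, the observations of an $\varepsilon$-accurate procedure under their noisy versions are at least $1/3$ apart in total variation. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/9$.

### C.2 Three hard examples

Put $\nu=\gamma^{-1/2}\le1/4$ and $\delta=20\varepsilon\le1$. The variables $\xi,\xi'$ are independent fair signs attached to the stimulus. In the first two examples we compare $p=\nu$ with $p=(1+\delta)\nu$.

**Rare stimuli.** Independently of $\xi$, a stimulus has type 1 with probability $\nu$, type 2 with probability $p$, and type 0 otherwise. For all neurons let
$$\mu_a=\xi\,\mathbf 1\{\text{type 1 or 2}\},\qquad\mu_b=\xi\,\mathbf 1\{\text{type 1}\}.$$
Then $\mathcal H_{aa}=(\nu+p)^2$ and $\mathcal H_{ab}=\mathcal H_{bb}=\nu^2$, so $\mathrm{CKA}=\nu/(\nu+p)$.

**Rare neurons.** Assign the same three types to the neurons of $a$, with $\mu_a=\xi,\xi',0$ for types $1,2,0$. Let $\mu_b=\xi$. Then $\mathcal H_{aa}=\nu^2+p^2$, $\mathcal H_{ab}=\nu$ and $\mathcal H_{bb}=1$, so $\mathrm{CKA}=\nu/\sqrt{\nu^2+p^2}$.

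In both examples CKA changes by at least $\delta/6>2\varepsilon$. Only the type distribution depends on $p$, and the $\chi^2$ divergence for one type is
$$\delta^2\nu^2\Big(\frac1\nu+\frac1{1-2\nu}\Big)\le2\delta^2\nu .$$
By data processing, an accurate procedure confined to $n_{\rm row}$ rows and $n_{\rm col}$ columns must have
$$n_{\rm row},\,n_{\rm col}\gtrsim\sqrt\gamma/\varepsilon^2 .\tag{S7}$$
This proves the single-matrix bound in Theorem 1 and the second term of Theorem 4.

**Weak structure.** Let $\mu_b=\xi$. A neuron of $a$ has $\mu_a=\xi$ with probability $\nu$, and otherwise has $\mu_a=M(x,u)$, where $x$ is independent of $\xi$. Then
$$\mathcal H_{aa}=\nu^2+(1-\nu)^2\mathcal H(M),\qquad \mathrm{CKA}=\big(1+\gamma(1-\nu)^2\mathcal H(M)\big)^{-1/2}.$$
For $M=0$, CKA is $1$. If $\mathcal H(M)\ge16\varepsilon/\gamma$, it is at most $(1+9\varepsilon)^{-1/2}<1-2\varepsilon$. Everything apart from the sign matrix with mean $M$ can be simulated. Hence:

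> $(*)$ An $\varepsilon$-accurate procedure yields a procedure, with the same budget, that separates mean $M$ from mean $0$ by at least $1/3$ in total variation whenever $\mathcal H(M)\ge16\varepsilon/\gamma$. If the original design is fixed, the new one is the same design.

We now view measured entries as the edges of a bipartite graph on rows and columns. An edge set is *even* if every vertex has even degree in it. A nonempty even set has an even number of edges, and at least four.

**Lemma S3.** *In a bipartite graph with $B$ edges, the number $\mathcal N_m$ of even sets of $m$ edges is at most $\sqrt2\,(2B)^{m/2}$.*

*Proof.* Let $G$ be the biadjacency matrix and $z=(2B)^{-1/2}$. Let $\sigma,\sigma'$ be vectors of fair signs on the rows and columns. Then
$$\sum_m\mathcal N_mz^m=\mathbb E\prod_{G_{i\alpha}=1}(1+z\sigma_i\sigma'_\alpha)\le\mathbb E\exp(z\,\sigma^\top G\sigma').$$
Since $\cosh t\le\exp(t^2/2)$, replacing the signs by standard Gaussians, one side at a time, can only increase this expectation. The Gaussian value is
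$$\det(I-z^2G^\top G)^{-1/2}\le(1-z^2B)^{-1/2}=\sqrt2 .\qquad∎$$

**Independent trials.** Take $M=\theta xu$, with fair signs $x,u$ and $\theta^4=16\varepsilon/\gamma$. Then $\mathcal H(M)=\theta^4$. For one $P\times Q$ matrix, the likelihood ratio against mean $0$ is the sum, over even sets $E$, of $\theta^{|E|}$ times the product of the entries in $E$. These products are orthonormal under mean $0$, so
$$\chi^2=\sum_{m\ge4}\mathcal N_m\theta^{2m}\le\sqrt2\sum_{k\ge2}(2PQ\theta^4)^k .$$
Either $PQ\theta^4>1/4$, or the Kullback–Leibler divergence for $N$ matrices is $\lesssim N(PQ\theta^4)^2$. In both cases $(*)$ forces $NP^2Q^2\gtrsim\gamma^2/\varepsilon^2$. With (S7),
$$(NPQ)^3=(NP)(NQ)(NP^2Q^2)\gtrsim\gamma^3/\varepsilon^6 .$$
This completes the proof of Theorem 1. ∎

### C.3 Four-cycles under adaptive measurement

In Sections C.3 and C.4 we condition on the procedure's internal randomness, and pad it so that it reads exactly $B$ distinct entries of $[B]\times[B]$. The entries are independent fair signs. Write $f_t$ for the $t$-th edge and $Y_t$ for its sign. Then $f_t$ is determined by $Y_1,\dots,Y_{t-1}$, and the $Y_t$ are independent fair signs.

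The *signed count* of a family of subgraphs is the sum of the products of their edge signs.

**Lemma S4.** *The signed count $Z_4$ of observed four-cycles satisfies $\mathbb EZ_4^2\le200B^2$.*

*Proof.* In the graph observed so far, let $\pi_2(v,w)$ and $\pi_3(v,w)$ be the signed counts of simple paths of lengths two and three from $v$ to $w$. Let $C_v$ be the signed count of four-cycles through $v$. These counts are martingales started at zero, so their second moments are the expected sums of their squared increments.

Put $R_v=\sum_{w\ne v}\pi_2(v,w)^2$. Expanding the squares gives the number of two-edge paths from $v$, plus $2C_v$. Such a path is determined by its second edge, so
$$R_v\le B+2C_v.\tag{S8}$$
Write $f_t=(v_t,w_t)$. Evaluating each summand just before measurement $t$, define
$$X=\mathbb E\sum_t\pi_3(v_t,w_t)^2=\mathbb EZ_4^2,\qquad W=\mathbb E\sum_t(R_{v_t}+R_{w_t}).$$
We derive three inequalities that together bound $X$ and $W$.

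First, each row–column pair is measured at most once. Stopping its martingale $\pi_3$ when it is measured shows that $X$ is at most the expected sum of the final values of $\pi_3^2$ over all row–column pairs. A new edge $(v,w)$ changes $\pi_3$ as follows:

- by $\pm\pi_2(w,j)$ at the pairs $(v,j)$ with $j\ne w$;
- by $\pm\pi_2(i,v)$ at the pairs $(i,w)$ with $i\ne v$;
- by $\pm1$ at the $\deg(v)\deg(w)$ pairs joined by a path with middle edge $(v,w)$.

The squared changes sum to $R_v+R_w+\deg(v)\deg(w)$. The edges are distinct and the final degrees on each side sum to $B$, so $\sum_t\deg(v_t)\deg(w_t)\le B^2$. Thus
$$X\le W+B^2.\tag{S9}$$

Second, the new edge changes $C_v$ and $C_w$ by $\pm\pi_3(v,w)$. For another row $i$ it changes $C_i$ by at most $|\pi_2(i,v)|$ in absolute value. For another column $j$ it changes $C_j$ by at most $|\pi_2(w,j)|$. Hence the final values satisfy
$$\mathbb E\sum_vC_v^2\le2X+W.\tag{S10}$$

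Third, (S8), Doob's $L^2$ inequality and (S10) give
$$W\le2B^2+4B\,\mathbb E\max_{v,t}|C_v(t)|\le2B^2+8B\sqrt{2X+W}.$$
By (S9), the ratio $y=W/B^2$ satisfies $y\le2+8\sqrt{3y+2}$. So $y\le197$, and $X\le198B^2$. ∎

### C.4 One weak direction

**Lemma S5.** *Let $\theta=B^{-1/2}$ and $M=\theta xu$, with $x,u$ fair signs. For every adaptive procedure with budget $B$, the total variation distance between mean $M$ and mean $0$ is at most $C_*/B$, where $C_*\ge1$ is absolute.*

*Proof.* We may assume that $B$ is large, by increasing $C_*$. Put fair signs $\sigma$ on the vertices, and write $\sigma_f$ for the product of the signs at the two ends of $f$. The likelihood ratio is
$$\mathbb E_\sigma\prod_{t=1}^B(1+\theta Y_t\sigma_{f_t})=1+\theta^4Z_4+\sum_{m\ge6}\theta^mZ_m,$$
where $Z_m$ is the signed count of observed even sets of $m$ edges. We show that its $L^1$ distance from $1$ is $O(1/B)$. Lemma S4 gives $\theta^4\,\mathbb E|Z_4|\lesssim1/B$.

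*High orders.* For fixed $\sigma$, the variables $Y_t\sigma_{f_t}$ are independent fair signs. The count $Z_m$ is the average over $\sigma$ of their $m$-th elementary symmetric polynomial. Therefore
$$\theta^m\|Z_m\|_2\le\theta^m\binom Bm^{1/2}\le\frac1{\sqrt{m!}}.\tag{S11}$$
The orders above $m_*=\lceil\log_2B\rceil$ thus contribute $O(1/B)$.

*Intermediate orders.* For a vertex set $I$, consider the $m$-subsets of the first $t$ edges whose set of odd-degree vertices is $I$. Let $\mathcal N_{I,m}(t)$ be their number and $Z_{I,m}(t)$ their signed count. Both vanish if $|I|>2m$. For $m\ge1$,
$$\begin{aligned}
Z_{I,m}(t)-Z_{I,m}(t-1)&=Y_t\,Z_{I\triangle f_t,\,m-1}(t-1),\\
\mathcal N_{I,m}(t)-\mathcal N_{I,m}(t-1)&=\mathcal N_{I\triangle f_t,\,m-1}(t-1).
\end{aligned}\tag{S12}$$
Let $V_{I,m}(t)$ be the sum of the squared increments of $Z_{I,m}$ up to time $t$. For $m\le m_*$, it is an integer no larger than $B^{2m_*}$.

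For every real $\lambda$, the process $\exp(\lambda Z_{I,m}-\lambda^2V_{I,m}/2)$ is a supermartingale. Hence, for each integer $k\ge1$ and each $\Lambda>0$,
$$\Pr\big(\exists t:\ V_{I,m}(t)=k,\ Z_{I,m}(t)^2>\Lambda k\big)\le2\exp(-\Lambda/2).$$
There are at most $m_*(2B+1)^{2m_*}B^{2m_*}$ relevant triples $(m,I,k)$. Choose $\Lambda=C\log^2B$ with $C$ large. Then, on an event $\Omega$ of probability at least $1-B^{-2}$,
$$Z_{I,m}(t)^2\le\Lambda\, V_{I,m}(t)\qquad\text{for all }I,\ t\text{ and }1\le m\le m_* .$$

On $\Omega$ we have $Z_{I,m}(t)^2\le\Lambda^m\mathcal N_{I,m}(t)$, by induction on $m$. For $m=0$ both sides equal $\mathbf 1\{I=\emptyset\}$. The claim for $m-1$, together with (S12), gives $V_{I,m}(t)\le\Lambda^{m-1}\mathcal N_{I,m}(t)$, and so the claim for $m$.

Taking $I=\emptyset$ and using Lemma S3, we obtain on $\Omega$
$$\sum_{m=6}^{m_*}\theta^m|Z_m|\le2\sum_{m\ge6}\big(\Lambda\sqrt{2/B}\big)^{m/2}\lesssim\frac{\Lambda^3}{B^{3/2}}\lesssim\frac1B .$$
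By (S11) and the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $B^{-1}\sum_m1/\sqrt{m!}\lesssim1/B$. ∎

### C.5 Many weak directions

**Proof of Proposition 5.** Let $\theta=B^{-1/2}$ and $d=\lfloor B/(4C_*)\rfloor$, where $B\ge4C_*$. For $x,u$ uniform on $\{\pm1\}^d$, define
$$M_0=0,\qquad M_r=M_{r-1}+\theta\,(1-|M_{r-1}|)\,x_ru_r,\qquad M=M_d .$$
Here $x_r,u_r$ denote coordinates. For each $u$ this is a martingale with values in $[-1,1]$. So $\mathbb E_xM=0$ and $\mathbb EM_r^2\le d\theta^2\le1/4$.

*Indistinguishability.* Condition on the first $r-1$ coordinates of every row and column. An entry with mean $M_r$ can be generated as follows. With probability $|M_{r-1}|$, return $\operatorname{sign}M_{r-1}$. Otherwise, return the corresponding entry of a sign matrix with mean $\theta x_ru_r$.

If that last matrix has mean $0$ instead, the same rule generates mean $M_{r-1}$. The rule reads at most one entry for each entry it returns. By Lemma S5, the observations under $M_r$ and $M_{r-1}$ are within $C_*/B$ in total variation. Summing over $r$ gives $dC_*/B\le1/4$.

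*Size of $\mathcal H(M)$.* Let $F$ be the integral operator with kernel $M$, so that $\mathcal H(M)=\|FF^*\|_{\rm HS}^2$. The coordinate functions $x_r$ are orthonormal, as are the $u_r$. Only the $r$-th increment of the martingale is correlated with $x_ru_r$, so
$$\langle x_r,Fu_r\rangle=\theta\,\mathbb E(1-|M_{r-1}|)\ge\theta/2 .$$
It follows that
$$\mathcal H(M)\ge\sum_{r=1}^d\langle x_r,FF^*x_r\rangle^2\ge\sum_{r=1}^d\langle x_r,Fu_r\rangle^4\ge\frac{d\theta^4}{16}\gtrsim\frac1B.\qquad∎$$

**Proof of Theorem 4.** By (S7), $B\gtrsim\sqrt\gamma/\varepsilon^2$, and in particular $B\ge1$. Apply Proposition 5 with the budget $\max(B,\lceil4C_*\rceil)\asymp B$. The resulting $M$ has $\mathcal H(M)\gtrsim1/B$ and cannot be separated from mean $0$ by $1/3$ in total variation. By $(*)$, it must satisfy $\mathcal H(M)<16\varepsilon/\gamma$. Hence $B\gtrsim\gamma/\varepsilon$. ∎
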